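# What One Write Buys: Retention Limits for Remote Inference on Decaying Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ma, and Tafazolli charge an unreliable receiver for each write to vulnerable memory, and calibrate the error probability by how long the value dwells there. We ask how many writes are needed to hold task information when the receiver may leave data in place and repair it selectively. Reads and control are free and reliable, upsets are Poisson, and the memory starts uniformly random and may be arbitrarily large. Suppose each bit flips at rate $\mu$ and a one-bit write errs with probability $\varepsilon\le 1/2$. We prove that the time integral of the stored information is at most $(1-\varepsilon)/\mu$ bit-seconds per write, for every code and repair policy. Scrubbing attains this bound for long blocks and horizons. For error-free writes, it is about 14 times the best yield of read-once interfaces and 4.9 times that of fixed refresh schedules, both of which we determine exactly. The proof strengthens the logarithmic edge-isoperimetric inequality on the cube. For $w$-bit words, we find the exact yield when upsets randomize a word and error-free writes replace a word. We find its leading term as $w\to\infty$ when one of the two acts on words and the other on single bits.

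## I. Introduction

A receiver must often keep an intermediate result for some time before using it. In a memory exposed to soft errors, waiting is itself a source of noise. Liu, Ma, and Tafazolli [1] study remote inference with a budget of $m$ vulnerable writes per sample. They show that each write supplies at most $C_{\rm gate}$ bits, and that a serial pipeline must divide this supply among its stages. An appendix calibrates the write primitive by an upset rate and a dwell time.

*The missing benchmark.* Under that calibration, an interface also refreshes the data, and a receiver that waits long enough benefits from it. Yet rewriting everything is only one way to refresh. A receiver could rewrite part of a codeword, postpone repairs, or answer an upset by changing a different bit. We ask: **what is the least write budget that keeps the task information alive for time $\tau$?**

*Why a new converse is needed.* When the receiver chooses its addresses, the information per write is unbounded. Among $2^j-1$ random bits, one flip can set the $j$-bit Hamming syndrome to any value. Such a record is fragile, however. We show that the bounded quantity is information multiplied by time.

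*Scope.* We keep the protected decoder and control support of [1] and charge only writes. Our receivers may reread and overwrite memory, so our gains do not contradict the converses of [1].

### A. Related Work and Positioning

*Writing with few changes.* Write-efficient memories [2] and rewritable channels [3] measure information per update or per cell. The syndrome example belongs to that tradition. Here the message stays fixed and the cost comes from maintaining it.

*Refresh and repair.* Periodic correction goes back at least to Taylor [4]. Particular scrubbing and refresh policies are analyzed in [5], [6]. Luby [7] lower bounds the rate at which any repairer must *read* under node erasures. Our staggered schedule is similar in spirit to the lazy repair of [8].

*Maintenance costs.* The closest question is studied by Tanabe [9], who relates storage density, repair speed, and entropy production under persistent noise. There, redundancy cannot eliminate the dissipation per stored bit. The dissipation of a single transition can be arbitrarily large, so this cost differs from a write count. We know of no earlier sharp converse for that count over all codes and policies.

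*Entropy and transport.* The Lipschitz bound on a log output density used below is due to Polyanskiy and Wu [10]. Semigroup bounds on entropy through Stein discrepancies or transport appear in [11], [12]. Section V uses modified logarithmic Sobolev inequalities [13]. Our contribution is a potential whose increase per write has the sharp constant, together with an auxiliary-noise argument for wide words.

### B. Contributions

Let $r$ be the number of task bits per sample that must be held in vulnerable memory, and let $m^\star(\tau)$ be the least write budget. All results use the model of Section II.

*A sharp write budget.* For bit upsets and bit writes, Theorem III.6 gives, for every $\tau>0$,
$$
\frac{\mu\tau\,r}{1-\varepsilon}\le m^\star(\tau)\le\frac{(\mu\tau+\frac12)\,r}{1-\varepsilon}. \tag{1}
$$
It also treats word upsets with error-free word writes.

*The cost of architecture.* Let $C(t)$ be the capacity of a write read at age $t$. Theorem IV.2 shows that a write is worth exactly $\max_t tC(t)$ bit-seconds with read-once interfaces, and $\int_0^\infty C(t)\,dt$ with fixed schedules.

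*Mismatched granularities.* Under bit upsets and word writes, adaptive addressing adds only $O(\log^2w)/\mu$ to the fixed-schedule value. Under word upsets and bit writes, a write is worth $(1-\varepsilon)(\log w+O(\log\log w))/\lambda$, where $\lambda$ is the upset rate (Theorem V.2).

### C. Paper Outline

Section II gives the model. Section III proves the main converse and its achievability. Sections IV and V treat fixed addresses and mismatched granularities, and Section VI gives examples. The appendix proves an auxiliary inequality.

## II. Model and Architectural Taxonomy

### A. Notation and Task Demand

Logarithms are base 2 unless stated otherwise. As in [1], $(X^T,Y^T)$ is an i.i.d. block, here on finite alphabets. An encoder observes $Y^T$ and uses a memoryless channel of capacity $C_{\rm ch}$ a total of $nT$ times. The receiver estimates $X^T$ under a bounded distortion measure, and $R_{X|Y}$ is the indirect rate–distortion function.

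The receiver has a protected register with at most $2^{bT}$ states. We fix $D$ above the minimum distortion and assume
$$
b<R_{X|Y}(D)<nC_{\rm ch},\qquad r\triangleq R_{X|Y}(D)-b .
$$

### B. Decaying Memory Substrate

**Definition II.1 (Memory).** The memory has $N$ words in $\mathcal A=\mathbb F_2^w$, where the designer chooses $N$. Its initial contents are uniform and independent of everything else. Independently in each word, pattern $e$ is added at Poisson rate $\lambda_e$. The patterns of positive rate span $\mathcal A$. Two cases are central.

- *Bit upsets:* every bit flips independently at rate $\mu$.
- *Word upsets:* every word is replaced by a uniform word at rate $\lambda$.

One of two write operations is available, at unit cost.

- A *bit write* stores a chosen value in a chosen bit, with error probability $\varepsilon\le1/2$.
- A *word write* stores $x\oplus E$ in a chosen word, where $x$ is chosen and $E$ has a fixed nonuniform law. It is *error-free* if $E=0$.

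All write errors and upsets are independent.

Bit upsets with bit writes are the case $w=1$, $\lambda=2\mu$. To charge a word write as $w$ bits, as [1] does, multiply its cost by $w$.

Let $E_t$ be the sum of one word's upsets over time $t$, and put
$$
C(t)=w-H(E\oplus E_t),\qquad \Lambda=\int_0^\infty C(t)\,dt .
$$
The function $C$ is continuous, nonincreasing, and decays exponentially.

### C. Three Receiver Architectures

**Definition II.2 (Holding receiver).** The receiver acts at finitely many deterministic epochs, the first at $0$ and the last at $\tau$. It sees the channel output only at time $0$. At an epoch it may read the memory without error, compute reliably with fresh randomness, make writes while seeing each result, and update its register. Only the memory and the register survive between epochs. At time $\tau$ it outputs $\hat X^T$.

We distinguish three nested classes.

- An *adaptive* receiver has no further restriction.
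- A *fixed-schedule* receiver fixes its write times and addresses in advance. The written values may still adapt.
- A *read-once* receiver has a fixed schedule and sends each write to a fresh word. Apart from immediate read-back, it reads that word at one later epoch fixed in advance, and it makes no other reads.

The last class models the pipelines and computation graphs of [1], with a dwell time on each edge.

**Definition II.3 (Budget and yield).** For a given class, $m^\star(\tau)$ is the infimum of those $m$ for which schemes making at most $mT$ writes have limiting distortion at most $D$ as $T\to\infty$. The *yield*, in bit-seconds per write, is
$$
\kappa=\lim_{\tau\to\infty}\frac{\tau r}{m^\star(\tau)} .
$$
Where we give only bounds on $\kappa$, they hold for both the lower and the upper limit.

## III. Area Converse and Achievability Under Protected Support

### A. A Potential for Stored Information

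Let $\mathsf U$ denote the uniform law. For a law $P$ on $\mathcal A^N$, write $\Delta(P)=Nw-H(P)$, its divergence from $\mathsf U$. Let $K_tP$ be the law after time $t$ without writes.

A *writer* is any randomized causal procedure that makes a bounded number $L$ of writes at finitely many deterministic epochs. It may remember the entire past. Let $Z_s$ be the memory state at time $s$, after any writes at that time, and let $P_s$ be its law. The writer's *area* is $\int_0^\tau\Delta(P_s)\,ds$.

**Lemma III.1 (Demand at every time).** If every writer has area at most $\kappa_0\,\mathbb EL$, then $m^\star(\tau)\ge\tau r/\kappa_0$. The same holds within the fixed-schedule class.

*Proof.* Consider a scheme with distortion $D'$, and let $V_s$ be its register. For $0\le s<\tau$, the chain $Y^T\to(Z_s,V_s)\to\hat X^T$ is Markov. The standard bound $I(Y^T;\hat X^T)\ge TR_{X|Y}(D')$ [1, Sec. III-B] therefore gives
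$$
T\big(R_{X|Y}(D')-b\big)\le I(Y^T;Z_s)\le Nw-H(Z_s\mid Y^T). \tag{2}
$$
Given $Y^T=y^T$, the receiver is a writer whose private randomness includes the channel output. Integrating (2) yields $\tau(R_{X|Y}(D')-b)\le\kappa_0m$. Monotonicity and continuity of $R_{X|Y}$ at $D$ finish the proof. ∎

Let $(G_t)_{0<t<t_0}$ be kernels on $\mathcal A^N$ with positive entries, where $t_0\le\infty$. Given $P$, define
$$
f_t=\frac{G_tP}{\mathsf U},\qquad \phi_{P,t}(z)=\sum_{z'}G_t(z'|z)\log f_t(z'),
$$
$$
\Psi(P)=\int_0^{t_0}\Delta(G_tP)\,dt,\qquad \phi_P=\int_0^{t_0}\phi_{P,t}\,dt .
$$

**Lemma III.2 (Potential principle).** Suppose each $G_t$ preserves $\mathsf U$ and the integrals converge absolutely. Suppose also that there are $\Gamma,c>0$ such that, for every $P$:

(a) from any memory state, any write increases $\phi_P$ by at most $\Gamma$ in expectation;

(b) $\Psi(P)-\Psi(K_sP)\ge c\int_0^s\Delta(K_tP)\,dt$ for all $s\ge0$.

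Then every writer has area at most $(\Gamma/c)\,\mathbb EL$.

*Proof.* Let $Q$ and $P$ be the memory laws just before and just after an epoch. We have $\Psi(P)=\mathbb E_P\phi_P$. The difference $\Delta(G_tQ)-\mathbb E_Q\phi_{P,t}$ is the divergence of $G_tQ$ from $G_tP$, so $\Psi(Q)\ge\mathbb E_Q\phi_P$. Hence
$$
\Psi(P)-\Psi(Q)\le\mathbb E_P\phi_P-\mathbb E_Q\phi_P .
$$
The function $\phi_P$ is deterministic. Telescope it over the writes of the epoch and apply (a) conditionally on the past. The right side is then at most $\Gamma$ times the expected number of those writes.

Thus $\Psi$ starts at $\Psi(\mathsf U)=0$ and gains at most $\Gamma\,\mathbb EL$ at epochs. By (b), it loses at least $c$ times the area between epochs. Since $\Psi\ge0$, the claim follows. ∎

### B. Supply–Demand Converse

For $q\ge2$, put
$$
\gamma(q)=\frac{q\log q}{q-1}.
$$

**Theorem III.3 (Area converse).** For every $N$ and every writer,
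$$
\int_0^\tau\Delta(P_s)\,ds\le
\begin{cases}
(1-\varepsilon)\,\mathbb EL/\mu, & \text{bit upsets and bit writes},\\[2pt]
\gamma(2^w)\,\mathbb EL/\lambda, & \text{word upsets and word writes}.
\end{cases}
$$

*Proof.* Consider word upsets, and take $G_t=K_t$ and $t_0=\infty$. By the semigroup property, (b) holds with equality and $c=1$.

Put $q=2^w$ and $u=e^{-\lambda t}$. The entries of the one-word kernel are $(1-u)/q$ and $(1+(q-1)u)/q$. Hence
$$
(1-u)^N\le f_t\le(1+(q-1)u)^N,
$$
which gives absolute convergence. If $z$ and $z'$ differ in one word, a termwise comparison of the sums defining $K_tP$ gives
$$
|\log f_t(z)-\log f_t(z')|\le\log\frac{1+(q-1)u}{1-u}.
$$

Now start two memories at $z$ and $z'$, with the same replacement times and replacement words. At time $t$ they agree, unless the differing word has escaped replacement. That event has probability $u$, and on it they still differ in just that word. Therefore
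$$
|\phi_{P,t}(z)-\phi_{P,t}(z')|\le u\log\frac{1+(q-1)u}{1-u}.
$$
Since $dt=-du/(\lambda u)$,
$$
|\phi_P(z)-\phi_P(z')|\le\frac1\lambda\int_0^1\log\frac{1+(q-1)u}{1-u}\,du=\frac{\gamma(q)}\lambda . \tag{3}
$$
This proves (a) for word writes.

For bits, take $w=1$ and $\lambda=2\mu$, so that the right side of (3) is $1/\mu$. A write changes its bit with probability at most $1-\varepsilon$. Thus (a) holds with $\Gamma=(1-\varepsilon)/\mu$. Apply Lemma III.2. ∎

*Interpretation.* The potential is the area that the memory would still deliver if it were abandoned. A write can create a great deal of information, but only a bounded amount of this future area. Error correction is needed to locate upsets. No amount of redundancy lowers the long-run number of repairs below that of uncoded storage with known error locations.

**Corollary III.4 (A transport form of edge isoperimetry).** For every law $P$ on $\{0,1\}^N$, there is a function $\phi$, 1-Lipschitz in Hamming distance, such that
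$$
N-H(P)=\mathbb E_P\sum_{i=1}^N\big[\phi(Z)-\phi(Z\oplus e_i)\big], \tag{4}
$$
where $e_i$ is the $i$th unit vector.

*Proof.* Take $\mu=1$ and $\phi=\phi_P$, which is 1-Lipschitz by (3). The generator $\mathcal Lh(z)=\sum_i[h(z\oplus e_i)-h(z)]$ is symmetric and commutes with $K_t$. Hence $\frac d{dt}\Delta(K_tP)=\mathbb E_P\mathcal L\phi_{P,t}$. Integrate over $(0,\infty)$. ∎

If $P$ is uniform on a set $S$, the edges inside $S$ cancel in (4). This recovers the classical bound $|\partial S|\ge|S|\log(2^N/|S|)$ on the edge boundary [14]. That bound prices one repair flow, which reverses every exit from $S$. Summation by parts in (4) gives the same lower bound for every edge flow that cancels the drift of $P$.

### C. Achievability

For achievability it suffices to hold a long index with vanishing error probability. The encoder uses an indirect source code of rate just above $R_{X|Y}(D)$ and a reliable channel code. The receiver puts $\lfloor bT\rfloor$ index bits in its register and holds the rest in memory. Since distortion is bounded, vanishing index errors do not affect its limit.

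**Proposition III.5 (Single-write repair).** Under word upsets, adaptive receivers satisfy
$$
m^\star(\tau)\le\frac{(\lambda\tau+1)\,r}{(1-\varepsilon)\,\gamma(q)} .
$$
Here $q=w+1$ for bit writes, while $q=2^w$ and $\varepsilon=0$ for error-free word writes.

*Proof.* Let $B$ be the set of patterns that at most one successful write can remove. It is the Hamming ball of radius one for bit writes, and all of $\mathcal A$ for word writes. Thus $|B|=q$. Let $\nu$ be obtained from the uniform law on $\mathcal A$ by moving the mass of $B$ to $0$. Then
$$
w-H(\nu)=q2^{-w}\log q .
$$

Use epochs spaced by $\delta=\tau/J$, and assign a codeword $x\in\mathcal A^N$ to each index. At time $0$ the receiver knows the index, and at later epochs it decodes the index from memory. At each epoch before $\tau$, it finds the words whose offset $Z_i\oplus x_i$ lies in $B\setminus\{0\}$. It repeats the correcting write in each such word until the offset is zero.

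First suppose that the true codeword is always used and that there is no cap on writes. The offset processes are then i.i.d. across words and independent of the index. After a repair epoch each offset has law $\nu$. Just before the next epoch it has law
$$
\nu_\delta=e^{-\lambda\delta}\nu+(1-e^{-\lambda\delta})\mathsf U ,
$$
which the repair maps back to $\nu$.

Each decoding therefore sees a memoryless additive channel of capacity $w-H(\nu_\delta)$. Choose a code below this capacity with vanishing maximal error probability. By a union bound, all $J$ decodings succeed with probability tending to one. The real receiver agrees with this idealized one until its first failure.

The write counts of the words are i.i.d., with mean
$$
\frac{(q-1)2^{-w}}{1-\varepsilon}\Big[1+(J-1)(1-e^{-\lambda\delta})\Big]
\le\frac{(q-1)2^{-w}}{1-\varepsilon}(1+\lambda\tau).
$$
By the law of large numbers, a total cap slightly above $N$ times this bound is reached with vanishing probability. Divide by the code rate, and let $J\to\infty$ after the blocklength limit. ∎

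**Theorem III.6 (Sharp write budgets).** For adaptive receivers with bit upsets and bit writes, (1) holds and $\kappa=(1-\varepsilon)/\mu$. With word upsets and error-free word writes,
$$
\frac{\lambda\tau\,r}{\gamma(2^w)}\le m^\star(\tau)\le\frac{(\lambda\tau+1)\,r}{\gamma(2^w)},
\qquad \kappa=\frac{w}{(1-2^{-w})\lambda}.
$$

*Proof.* Combine Lemma III.1, Theorem III.3, and Proposition III.5. For bits, use $w=1$, $\lambda=2\mu$, and $\gamma(2)=2$. ∎

In both cases $\nu$ is a point mass, so the redundancy of the construction vanishes as $\delta\to0$.

## IV. Architecture-Induced Losses Under Fixed Addresses

This section allows any upset law in Definition II.1 and uses word writes. The bit model is included as $w=1$.

**Lemma IV.1 (Information bound by age).** In a fixed schedule, choose distinct words and one write to each. Observe word $i$ at a fixed age $a_i$ after that write, before it is written again. The joint entropy of the observations, given $Y^T$, is at least $\sum_i(w-C(a_i))$. Any words observed before their first write add $w$ each.

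*Proof.* List the unwritten words first. They are jointly uniform and independent of $Y^T$. List the others in the order of the chosen writes.

Observation $i$ equals the intended value plus a pattern $F_i$ with the law of $E\oplus E_{a_i}$. The intended value is determined by the history before that write. The preceding observations are determined by that history, the initial contents, and upsets of other words. The pattern $F_i$ is independent of all these variables and $Y^T$ jointly. The corresponding term in the entropy chain rule is thus at least $H(F_i)=w-C(a_i)$. ∎

**Theorem IV.2 (Yields with fixed addresses).**
$$
\kappa_{\text{read-once}}=\max_{t\ge0}\,tC(t),\qquad \kappa_{\text{fixed}}=\Lambda .
$$

*Proof.* *(Fixed-schedule converse.)* By Lemma IV.1, the right side of (2) is at most $\sum_iC(a_i(s))$. The sum runs over written words, and $a_i(s)$ is the time since word $i$ was last written. Each write contributes at most $\Lambda$ to the integral over $s$. Hence $m^\star(\tau)\ge\tau r/\Lambda$.

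*(Read-once converse.)* In (2), replace $Z_s$ by the values that later reads will return from words written by time $s$. These values and $V_s$ separate $Y^T$ from $\hat X^T$. By Lemma IV.1, their mutual information with $Y^T$ is at most $\sum_iC(a_i)$, where $a_i$ is now the full dwell time. A write appears in this sum for duration $a_i$. It therefore contributes at most $\max_ttC(t)$ to the integral.

*(Read-once achievability.)* Let $t^*$ maximize $tC(t)$. Use $\lceil\tau/t^*\rceil$ serial stages of equal dwell time. Each decodes and re-encodes the index at a rate just below $C(t^*)$.

*(Fixed-schedule achievability.)* Fix $J$ and $\delta$, and spread one codeword over $J$ groups of $N'$ words. Write all groups at time $0$. At each time $j\delta<\tau$, $j\ge1$, decode from all groups and rewrite group $j\bmod J$.

At every decoding, the sorted ages of the groups are at most $\delta,2\delta,\dots,J\delta$. Take one word from each group as a supersymbol. When the true codeword is used for all rewrites, the decoder sees a memoryless channel whose uniform-input mutual information is at least $\sum_{j=1}^JC(j\delta)$.

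There are finitely many decoding times. Uniform random coding and a union bound thus give one code that works at all of them, at any smaller rate. It uses at most $N'(J+\tau/\delta)$ writes. The yield is therefore at least $\delta\sum_{j=1}^JC(j\delta)$. Let $J\to\infty$ and then $\delta\to0$. ∎

*Interpretation.* Read-once interfaces obtain the largest rectangle under the curve $C$, even with skip edges. Rereading obtains the whole area under it. Adaptive addressing can do better still, because it need not rewrite intact cells.

## V. Mismatched Write and Upset Granularities

For wide words, $\log f_t$ can vary greatly under a single write, and the argument of Theorem III.3 is wasteful. We smooth it with a small auxiliary noise that exists only in the analysis. Proofs in this section use nats.

### A. Comparison with an Auxiliary Noise

For a positive density $g$ with respect to $\mathsf U$ on $\mathcal A$, define
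$$
\operatorname{Ent}(g)=\mathbb E_{\mathsf U}[g\ln g],\qquad
\mathcal I(g)=\sum_e\lambda_e\,\mathbb E_{\mathsf U}\Big[g(Z)\ln\frac{g(Z)}{g(Z\oplus e)}\Big].
$$
The upsets have *entropy decay rate* $\alpha>0$ if $\mathcal I(g)\ge\alpha\operatorname{Ent}(g)$ for all such $g$.

For a positive law $Q$ on $\mathcal A^N$, let $g_i$ be the conditional density of word $i$ given the others. Since $H(Z)\ge\sum_iH(Z_i\mid Z_{-i})$,
$$
\Delta(Q)\le\sum_i\mathbb E\operatorname{Ent}(g_i). \tag{5}
$$
Word upsets admit $\alpha=\lambda$ by Jensen's inequality. Applying this fact and (5) to the bits of one word shows that bit upsets admit $\alpha=2\mu$. Adding further upset patterns can only increase $\mathcal I$.

Rescale time so that $\alpha=1$, and assume $w\ge3$. Fix a random pattern $A$. Let $K'_\rho$ add a Poisson$(\rho)$ number of independent copies of $A$ to each word, independently across words. For $0<\eta\le1$, set
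$$
v=1-e^{-t},\qquad\rho(t)=\eta v^2,\qquad G_t=K_tK'_{\rho(t)},\qquad t_0=\ln w .
$$
All these kernels are convolutions, so they commute and preserve $\mathsf U$. Also $0\le\rho'(t)\le2\eta v$.

**Lemma V.1 (Cost of smoothing).** Suppose every entry of the one-word kernel of $G_t$ is at least $\theta(t)2^{-w}>0$. Put
$$
\xi=60\sup_{t>0}\rho'(t)\ln\frac e{\theta(t)} .
$$
Then condition (b) of Lemma III.2 holds with $c=(1-1/w)/(1+\xi)$.

*Proof.* Let $\mathcal I'(g)=\mathbb E[g(Z)\ln(g(Z)/g(Z\oplus A))]$, with $Z$ uniform and independent of $A$. Differentiation shows that the two semigroups reduce $\Delta(Q)$ at rates
$$
\mathcal J(Q)=\sum_i\mathbb E\,\mathcal I(g_i),\qquad \mathcal J'(Q)=\sum_i\mathbb E\,\mathcal I'(g_i).
$$
By (5), $\mathcal J\ge\Delta$. Together with data processing, this gives
$$
\Delta(G_tP)\le\Delta(K_tP)\le e^{-t}\Delta(P). \tag{6}
$$

For $Q=G_tP$, each conditional law is a mixture of rows of the one-word kernel, so $g_i\ge\theta(t)$. Lemma A.1 gives $\mathcal I'(g_i)\le60\ln(e/\theta(t))\operatorname{Ent}(g_i)$. Hence $\rho'(t)\mathcal J'(Q)\le\xi\mathcal J(Q)$, and
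$$
-\frac d{dt}\Delta(G_tP)\le(1+\xi)\,\mathcal J(G_tP).
$$
Integrating and using (6), we obtain $\int_0^{t_0}\mathcal J(G_tP)\,dt\ge c\,\Delta(P)$ for every $P$. Commutativity and Tonelli's theorem now give
$$
\Psi(P)-\Psi(K_sP)=\int_0^s\!\!\int_0^{t_0}\mathcal J(G_tK_{s'}P)\,dt\,ds'
\ge c\int_0^s\Delta(K_{s'}P)\,ds' . \qquad ∎
$$

### B. Wide-Word Yields

**Theorem V.2.** There is an absolute constant $c_0$ such that the following hold for adaptive receivers and all $w\ge3$.

(i) For word writes and upsets with entropy decay rate $\alpha$,
$$
\Lambda\le\kappa\le\Lambda+\frac{c_0\log^2w}{\alpha}.
$$

(ii) For word upsets and bit writes,
$$
\frac{w+1}{w}\log(w+1)\le\frac{\lambda\kappa}{1-\varepsilon}\le\log w+\log\log w+c_0 .
$$

*Proof.* The lower bounds are Theorem IV.2 and Proposition III.5. For the upper bounds, we verify condition (a) and apply Lemmas III.1, III.2, and V.1. In both cases, $\theta(t)^N\le f_t\le2^{Nw}$ gives absolute convergence.

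*(i)* Let $A$ be uniform on $\mathcal A$ and let $\eta=w^{-2}$. The auxiliary noise randomizes a word with probability $1-e^{-\rho}\ge\rho/2$. We may therefore take $\theta=\eta v^2/2$. Since $v\ln(e/v^2)\le2$,
$$
\xi\le120\eta\big(\ln(2/\eta)+2\big)=O(1/w).
$$

Consider a write to word $i$. To compare $\phi_{P,t}$ before and after it, apply the same $G_t$ noise to all other words and condition on their outputs. The marginal density of those outputs cancels, leaving the conditional density $g_i$.

Before the write, the expectation of $\ln g_i$ is at least $\ln\theta(t)$. After the write, Gibbs' inequality bounds it by the divergence from $\mathsf U$ of the newly written word after its write error and the $G_t$ noise. By data processing, that divergence is at most $C(t)$. Thus (a) holds with
$$
\Gamma=\Lambda+\int_0^{\ln w}\ln\frac{2w^2}{(1-e^{-t})^2}\,dt=\Lambda+O(\ln^2w).
$$
By (6) for one word, $\Lambda\le w\ln2$. Since $1/c=1+O(1/w)$, we get $\Gamma/c\le\Lambda+O(\ln^2w)$. Restore the time unit.

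*(ii)* Here $\lambda=1$. Let $A$ be a uniform unit vector and let $\eta=1/\ln w$. The true upsets allow $\theta=v$. Since $v\ln(e/v)\le1$, we have $\xi\le120\eta$.

By Poisson splitting, $K'_\rho$ flips bits independently, each with probability $(1-e^{-2\rho/w})/2$. Changing one bit therefore changes $\ln f_t$ by at most
$$
\ln\coth(\rho/w)\le\ln(2w/\rho).
$$
Convolution with $K'_\rho$ preserves this bound. The replacement coupling in Theorem III.3 multiplies it by $e^{-t}$. Thus (a) holds with
$$
\Gamma=(1-\varepsilon)\int_0^\infty e^{-t}\ln\frac{2w}{\eta v^2}\,dt
=(1-\varepsilon)\big[\ln(2w\ln w)+2\big].
$$
Since $1/c=1+O(1/\ln w)$, we get $\Gamma/c\le(1-\varepsilon)(\ln w+\ln\ln w+O(1))$. Restore the time unit and convert to bits. ∎

## VI. Examples

### A. Independent Bit Flips

Take bit upsets and error-free bit writes. Then
$$
C(t)=1-h_2\Big(\frac{1-e^{-2\mu t}}2\Big)=\frac1{\ln2}\sum_{j\ge1}\frac{e^{-4j\mu t}}{2j(2j-1)},
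$$
where $h_2$ is binary entropy. Termwise integration gives $\Lambda$, and the first entry below is a numerical maximization.

| Architecture | $\mu\kappa$ |
|---|---|
| Read-once interfaces | $\max_t\mu tC(t)\approx0.0714$ |
| Fixed schedule | $\frac12-\frac{\pi^2}{48\ln2}\approx0.2034$ |
| Adaptive | $1$ |

At $\mu\tau=100$, a held bit needs at least 1400 writes with read-once interfaces and at least 491 with a fixed schedule. The adaptive optimum lies between 100 and 100.5.

Now suppose that each error-free write must replace a $w$-bit word. Theorem V.2(i) gives
$$
\frac{\mu\kappa}w=\frac12-\frac{\pi^2}{48\ln2}+O\Big(\frac{\log^2w}w\Big).
$$
The nearly fivefold gain from adaptive addressing thus disappears for wide words.

### B. Word-Wide Upsets

Take word upsets, error-free bit writes, and $w=63$. Restoring every corrupted bit costs $w/2$ writes per upset and yields $2/\lambda$. Proposition III.5 yields $\gamma(64)/\lambda\approx6.10/\lambda$. The same value results from storing six bits as the word's Hamming syndrome and restoring only the syndrome. By Theorem V.2(ii), this use of Hamming codes is optimal to leading order as $w=2^j-1\to\infty$.

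## VII. Conclusion

When stored values decay, a write budget supplies information integrated over time. For independent bit flips and bit writes, one write is worth exactly $(1-\varepsilon)/\mu$ bit-seconds over long horizons, however much memory or coding is available. Read-once interfaces and fixed schedules have smaller yields, which we also determined exactly.

The additive term in (1) remains undetermined. For mismatched granularities we have wide-word asymptotics but no exact value at fixed $w$. In particular, we do not know whether the lower bound in Theorem V.2(ii) is exact.

## Appendix: An Auxiliary Entropy Inequality

**Lemma A.1.** Let $g\ge\theta>0$ be a density with respect to $\mathsf U$ on $\mathcal A$. For any law of the pattern $A$,
$$
\mathcal I'(g)\le60\ln(e/\theta)\operatorname{Ent}(g).
$$

*Proof.* Put $\ell=\ln(e/\theta)\ge1$ and $\psi(x)=x\ln x-x+1\ge0$. For $x,y\ge\theta$, define
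$$
F=x\ln(x/y)-x+y,\qquad \Sigma=\psi(x)+\psi(y).
$$
We claim that $F\le30\ell\Sigma$.

Suppose $x,y\in[1/2,2]$. On this interval $\psi(x)\ge(x-1)^2/4$, so
$$
F\le\frac{(x-y)^2}y\le4\big[(x-1)^2+(y-1)^2\big]\le16\Sigma .
$$
Otherwise $\Sigma\ge\min\{\psi(1/2),\psi(2)\}>1/7$. Using $x\le\psi(x)+2$,
$$
F=\psi(x)+(y-1)+x\ln(1/y)\le\Sigma+\ell(x+y)\le\Sigma+\ell(\Sigma+4)\le30\ell\Sigma .
$$

Set $x=g(Z)$ and $y=g(Z\oplus A)$. Both arguments of $g$ are uniform, so $\mathbb EF=\mathcal I'(g)$ and $\mathbb E\Sigma=2\operatorname{Ent}(g)$. ∎
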